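\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Decentralized Multi-Objective Optimization\\ without Consensus on Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized multi-objective optimization, $m$ agents with different priorities on the objectives must choose a common decision in $\R^n$. Averaging the priorities leaves each agent a share $1/m$ of its own. However, one decision can be optimal for many priority vectors, so agents can agree on a decision without agreeing on priorities. This paper determines, up to the constant in an exponent, how large a share a fast algorithm can guarantee in this way. For convex objectives that vary by at most one on a compact convex set, an algorithm is given that guarantees every agent the share $2^{-n}/e$, whatever the size of the team. It reaches accuracy $\epsilon$ with $O(mn^3\log^2(2n/\epsilon))$ first-order queries. Conversely, there is an absolute constant $c>0$ such that, for $n\le m\le 2^{cn}$ and sufficiently small $\epsilon$, any fixed share above $1/m$ requires $\epsilon^{-\Omega(n/\log^2(2m/n))}$ queries. This holds even for randomized algorithms and smooth objectives with condition number below two. The supremum of the shares attainable with a number of queries polynomial in $\log(1/\epsilon)$ therefore lies between $\max\{1/m,2^{-n}\}$ and $\max\{1/m,2^{-cn}\}$. In this sense, averaging priorities is exactly optimal for teams of at most $2^{cn}$ agents, and it is not optimal for teams of more than $2^n$ agents.
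\end{abstract}

\section{Introduction}

Most algorithms for multi-agent optimization minimize the sum of the agents' objectives \cite{NO}. Blondin and Hale \cite{BH} considered the more general situation in which each of $m$ agents has its own vector of priorities on the objectives. Their algorithm averages these vectors while it optimizes. Two arguments support this design: a common solution appears to require common priorities, and averaging treats all agents alike. The price is that an agent's own priorities make up only a fraction $1/m$ of the result. In a large team this fraction is negligible, and no rule that produces one common mixture of the priority vectors can raise it for everybody.

A common solution does not in fact require common priorities. When the number of agents exceeds $n+1$, where $n$ is the number of decision variables, many mixtures have the same minimizer. Each agent can then justify the team's decision by a mixture of its own choosing. We say that a decision gives a \emph{share} $\theta$ if, for every agent, it is optimal for some mixture that puts weight at least $\theta$ on that agent's priorities. The share has a direct meaning in terms of costs. No alternative decision benefits any agent by more than $(1-\theta)/\theta$ times the largest loss that it causes. This paper asks whether agents can efficiently obtain a larger share than averaging gives them, and in particular one that does not vanish as the team grows.

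In centralized multi-objective optimization, the ratio $(1-\theta)/\theta$ is Geoffrion's trade-off bound \cite{Geo}. Geoffrion's estimate for a weighted sum of $m$ costs is at best $m-1$, which corresponds to the share $1/m$. The Tchebycheff method \cite{Mie} may give share zero, as Section~\ref{sec:examples} shows. Solutions with a preset trade-off bound, and their behavior under approximation, are studied in \cite{SDDK}. In the multi-agent literature, Su and Vaidya \cite{SV} bound from below the weights in a single convex combination of costs, for a scalar decision variable and with faulty agents. We know of no published method for general convex costs that attains a trade-off bound independent of $m$ with a number of queries polynomial in $\log(1/\epsilon)$, where $\epsilon$ is the accuracy. Nor do we know of a published query lower bound for this task.

The results concern convex objectives on a compact convex set, accessed through values and subgradients. They are as follows.

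\begin{itemize}
\item Every share below $2^{-n}$ is attained by an explicit algorithm (Theorem~\ref{thm:upper}). The share $2^{-n}/e$ costs $O(mn^3\log^2(2n/\epsilon))$ queries when the objectives vary by at most one. The share does not depend on the team size, the priorities, or any condition number.
\item If $n\le m\le 2^{cn}$, with $c>0$ an absolute constant, then any share above $1/m$ requires $\epsilon^{-\Omega(n/\log^2(2m/n))}$ queries for small $\epsilon$ (Theorem~\ref{thm:lower}). The hard objectives are smooth and have condition number below two. For $m=2n$ and large $n$, the share $1/m$ costs $O(\log(1/\epsilon))$ gradient steps on these objectives, whereas any larger share costs $\epsilon^{-\Omega(n)}$ queries.
\item The best share attainable with polylogarithmically many queries lies between $\max\{1/m,2^{-n}\}$ and $\max\{1/m,2^{-cn}\}$ for all $m$ and $n$ (Theorem~\ref{thm:main}). The averaging rule of \cite{BH} is thus exactly optimal among such algorithms until the team is exponentially large in the dimension.
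\end{itemize}

Several classical ideas enter the proofs. The algorithm combines Tchebycheff functions, a contraction argument of the kind used for stochastic games \cite{Sha}, and the Shapley--Folkman lemma \cite{Sta}. The lower bound hides a path in a vector field, following Hirsch, Papadimitriou and Vavasis \cite{HPV}. Making such a field displace a constant fraction of the coordinates is an idea of Rubinstein \cite{Rub}. Nesting hard instances at shrinking scales appears in \cite{GRRS}, and random chains are a standard tool against randomized algorithms \cite{WS}. The new steps are the recursion that makes $n+1$ Tchebycheff levels sufficient, and the embedding of a hard field in convex objectives so that it determines the weight of one agent.

Section~\ref{sec:graph} describes how agents exchange information. Section~\ref{sec:model} states the problem and the algorithm, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:concl} concludes. The longer proofs of lemmas are in the Appendix.

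\section{Communication graph and multi-agent interactions}\label{sec:graph}

The agents $[m]=\{1,\dots,m\}$ are the vertices of a connected undirected graph of diameter $D$. In one round, each agent sends a message to its neighbors. Messages are truthful and their size is not restricted. Agent $j$ can evaluate only its own objective $f_j:\R^n\to\R$.

A \emph{query} at $x\in\R^n$ returns the value and a subgradient of every $f_j$ at $x$. If the agents agree on a batch of query points, then each evaluates its objective at these points and all answers reach all agents in $D$ rounds. The agents then hold the same information, so they can run identical copies of a deterministic algorithm and agree on the next batch. Conversely, one query simulates any local evaluation. A lower bound on queries therefore bounds the total number of local evaluations on every graph. Only queries and rounds are counted, not arithmetic operations.

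Throughout, $\Delta_m$ is the probability simplex in $\R^m$, $e_i$ is a standard basis vector, $\one$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm or its operator norm.

\section{Multi-agent optimization model}\label{sec:model}

\subsection{Problem Formulation}

\begin{assumption}\label{as:X}
The set $X\subset\R^n$ is nonempty, compact and convex, and all agents know it.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_j:\R^n\to\R$ is convex, and $\max_X f_j-\min_X f_j\le 1$.
\end{assumption}

Up to a common scaling, these are the assumptions of \cite{BH} without differentiability. Agent $i$ has a priority vector $w^i\in\Delta_m$. These vectors are exchanged at the start, in $D$ rounds. The cost of agent $i$, and the cost of a mixture $u\in\Delta_m$ of agents, are
\[
J_i=\sum_{j=1}^m w^i_jf_j,\qquad J_u=\sum_{i=1}^m u_iJ_i .
\]
Thus $J_u$ is the weighted sum of the objectives with priorities $\sum_i u_iw^i$. The mixtures that justify a decision $x\in X$ to accuracy $\epsilon\ge0$ form the set
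\[
U_\epsilon(x)=\Big\{u\in\Delta_m:\ J_u(x)\le\min_XJ_u+\epsilon\Big\}.
\]

\begin{definition}
A point $x\in X$ is a \emph{$(\theta,\epsilon)$-compromise} if for every $i\in[m]$ there is $u\in U_\epsilon(x)$ with $u_i\ge\theta$. The number $\theta$ is called the \emph{share}.
\end{definition}

The point $x$ is common to all agents, while $u$ may depend on $i$.

\begin{problem}\label{prob}
Given $\theta\in(0,1]$ and $\epsilon\in(0,1]$, find a $(\theta,\epsilon)$-compromise.
\end{problem}

Minimizing with the averaged priorities $\bar w=\frac1m\sum_iw^i$ solves Problem~\ref{prob} for $\theta=1/m$, with $u=\one/m$ for every agent. To express the definition through costs, let
\[
\Lambda(x,y)=\max_{j\in[m]}\big(J_j(y)-J_j(x)\big)
\]
be the largest loss caused by a move from $x$ to $y$.

\begin{lemma}\label{lem:trade}
A point $x\in X$ is a $(\theta,\epsilon)$-compromise if and only if
\begin{equation}\label{eq:trade}
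\theta\big(J_i(y)-J_i(x)\big)+(1-\theta)\Lambda(x,y)\ge-\epsilon
\qquad\text{for all } i\in[m],\ y\in X .
\end{equation}
\end{lemma}

\begin{proof}
The left side is the maximum of $J_u(y)-J_u(x)$ over $\{u\in\Delta_m:u_i\ge\theta\}$. This expression is continuous, linear in $u$ and convex in $y$, and both sets are compact and convex. The minimax theorem exchanges the maximum over $u$ with the minimum over $y$.
\end{proof}

For $\epsilon=0$ and $0<\theta<1$, condition \eqref{eq:trade} says that $x$ is Pareto optimal for $J_1,\dots,J_m$ with Geoffrion's trade-off bound $(1-\theta)/\theta$.

\subsection{Proposed Update Law}\label{sec:law}

Fix $\alpha\in(0,1/2)$. The algorithm has levels $r=0,\dots,n$, with weights
\[
\lambda_r=(1-\alpha)\alpha^r\quad(r<n),\qquad \lambda_n=\alpha^n,\qquad \mu_r=\sum_{s>r}\lambda_s .
\]
The weights $\lambda_r$ sum to one and are at least $\alpha^n$. Each exceeds the sum of all later ones, because
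\[
q_r:=\frac{\mu_r}{\lambda_r}\le q:=\frac{\alpha}{1-\alpha}<1 .
\]
For a reference point $b\in\R^m$, the Tchebycheff function is
\[
\Psi_b(x)=\max_{j\in[m]}\big(J_j(x)-b_j\big).
\]
At level $r$, the reference points $b^0,\dots,b^{r-1}$ have already been fixed. Put $H_r=\sum_{s<r}\lambda_s\Psi_{b^s}$. Given a tentative reference point $b$, agent $i$ is assigned the convex problem
\begin{equation}\label{eq:F}
V_i^r(b)=\min_{x\in X}F_i^r(x;b),\qquad
F_i^r(x;b)=H_r(x)+\lambda_r\big(J_i(x)-b_i\big)+\mu_r\Psi_b(x).
\end{equation}
Fix any $\hat x\in X$, and set $\epsilon_1=(1-q)\epsilon/4$ and $\epsilon_2=(1-q)\epsilon_1/4$. Level $r$ consists of four steps.

\begin{enumerate}
\item[i)] Initialize $b_i=J_i(\hat x)+H_r(\hat x)/(\lambda_r+\mu_r)$ for all $i$.
\item[ii)] Repeat the following $\lceil(1-q)^{-1}\ln(2/\epsilon_1)\rceil$ times. For all $i$ in parallel, compute $\hat V_i$ with $|\hat V_i-V_i^r(b)|\le\epsilon_2$, and then update
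\begin{equation}\label{eq:update}
b_i\leftarrow b_i+\hat V_i/\lambda_r .
\end{equation}
Call the result $b^r$.
\item[iii)] Compute a point $x^r\in X$ that minimizes, to within $\epsilon_1$, the function
\begin{equation}\label{eq:S}
S_r=H_r+(\lambda_r+\mu_r)\Psi_{b^r}=\max_{i\in[m]}F_i^r(\,\cdot\,;b^r).
\end{equation}
\item[iv)] If $S_r(x^r)\le\epsilon/2$, stop and return $x^r$. Otherwise go to level $r+1$.
\end{enumerate}

Step ii) drives the optimal values of all $m$ problems \eqref{eq:F} to zero. Step iv) tests whether one point nearly solves all of them. If none does, the Tchebycheff function of this level becomes a permanent part of every agent's problem. The analysis shows that this can happen at most $n$ times.

\section{Convergence of the proposed algorithm}\label{sec:conv}

Each function minimized by the algorithm is a convex combination of functions of the form $J_i-b_i$ and $\Psi_b$. It is therefore convex and varies by at most one on $X$, and one query gives its value and a subgradient. The following known result applies to all of them.

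\begin{lemma}\label{lem:cog}
Let $F:\R^n\to\R$ be convex with $\max_XF-\min_XF\le1$, and let $0<\epsilon'\le1/2$. The center of gravity method finds $x\in X$ with $F(x)\le\min_XF+\epsilon'$ from $O(n\log(1/\epsilon'))$ values and subgradients.
\end{lemma}

\begin{proof}
See \cite[Theorem 2.1]{Bub}, applied in the affine hull of $X$.
\end{proof}

The next lemma shows that the update \eqref{eq:update} converges linearly.

\begin{lemma}\label{lem:contract}
At every level that is executed, $|V_i^r(b^r)|\le\epsilon_1$ for all $i$.
\end{lemma}

\begin{proof}
Write $V_i^r(b)=W_i(b)-\lambda_rb_i$, where $W_i(b)=\min_X(H_r+\lambda_rJ_i+\mu_r\Psi_b)$. The function $W_i$ is $\mu_r$-Lipschitz for $\|\cdot\|_\infty$. If $b^+=b+\hat V/\lambda_r$, then
\[
V_i^r(b^+)=\big(V_i^r(b)-\hat V_i\big)+\big(W_i(b^+)-W_i(b)\big).
\]
Hence
\[
\|V^r(b^+)\|_\infty\le\epsilon_2+q\|\hat V\|_\infty\le q\|V^r(b)\|_\infty+2\epsilon_2 .
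\]
The initial $b$ satisfies $F_i^r(\hat x;b)=0$ for all $i$, so initially $\|V^r(b)\|_\infty\le1$. After $t$ updates this norm is at most $q^t+2\epsilon_2/(1-q)=q^t+\epsilon_1/2$. The number of updates in step ii) makes $q^t\le\epsilon_1/2$.
\end{proof}

The dimension enters through the following lemma. In a sum of $n+1$ Tchebycheff functions, one of them can be replaced by a single agent's cost.

\begin{lemma}\label{lem:SF}
Let $b^0,\dots,b^n\in\R^m$ and $S=\sum_{s=0}^n\lambda_s\Psi_{b^s}$. There are a level $r$ and an agent $i$ such that
\[
\min_XS=\min_X\tilde S,\qquad\text{where}\quad
\tilde S=\lambda_r(J_i-b_i^r)+\sum_{s\ne r}\lambda_s\Psi_{b^s}.
\]
\end{lemma}

\begin{proof}
Let $x^*$ minimize $S$ on $X$. There is $g\in\partial S(x^*)$ with $g^\top(y-x^*)\ge0$ for all $y\in X$. Let $A_s$ be the union of the sets $\partial J_j(x^*)$ over those $j$ that attain the maximum in $\Psi_{b^s}(x^*)$. All functions are finite and convex on $\R^n$, so $\partial\Psi_{b^s}(x^*)=\conv A_s$ and $\partial S(x^*)=\sum_s\lambda_s\conv A_s$.

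The Shapley--Folkman lemma \cite{Sta} states that a point in a sum of convex hulls of subsets of $\R^n$ has a decomposition in which all but at most $n$ summands belong to the subsets themselves. There are $n+1$ summands here. Thus $g=\sum_s\lambda_sg_s$ with $g_s\in\conv A_s$ for all $s$, and with $g_r\in A_r$ for some $r$. Choose $i$ attaining the maximum in $\Psi_{b^r}(x^*)$ with $g_r\in\partial J_i(x^*)$. Then $g\in\partial\tilde S(x^*)$, so $x^*$ minimizes $\tilde S$ on $X$. Finally, $\tilde S(x^*)=S(x^*)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:X} and \ref{as:f} hold, and let $0<\alpha<1/2$ and $0<\epsilon\le1$. The algorithm stops at a level $r\le n$ and returns an $(\alpha^n,\epsilon)$-compromise. It uses
\[
O\Big(\frac{n^2}{1-2\alpha}\,\log^2\frac{2}{(1-2\alpha)\epsilon}\Big)
\]
batches of at most $m$ queries. In particular, $\alpha=n/(2n+2)$ gives a share of at least $2^{-n}/e$ with $O(mn^3\log^2(2n/\epsilon))$ queries and $O(Dn^3\log^2(2n/\epsilon))$ rounds.
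\end{theorem}

\begin{proof}
Abbreviate $F_i^r=F_i^r(\,\cdot\,;b^r)$. Suppose first that the algorithm stops at level $r$, and write $x=x^r$. By \eqref{eq:S}, $F_i^r(x)\le\epsilon/2$ for every $i$. By Lemma~\ref{lem:contract}, $F_i^r(y)\ge-\epsilon_1$ for all $y\in X$. Moreover, $\Psi_b(y)-\Psi_b(x)\le\Lambda(x,y)$ for every $b$. Therefore
\[
-\epsilon\le F_i^r(y)-F_i^r(x)\le\lambda_r\big(J_i(y)-J_i(x)\big)+(1-\lambda_r)\Lambda(x,y).
\]
By Lemma~\ref{lem:trade}, $x$ is a $(\lambda_r,\epsilon)$-compromise, and $\lambda_r\ge\alpha^n$.

Suppose now that the algorithm stops at none of the levels $0,\dots,n$. Then
\begin{equation}\label{eq:nostop}
\min_XS_r>\epsilon/2-\epsilon_1\qquad(r=0,\dots,n).
\end{equation}
Note that $S_n=\sum_{s=0}^n\lambda_s\Psi_{b^s}$. Let $r$, $i$ and $\tilde S$ be given by Lemma~\ref{lem:SF} for this sum. For $s>r$ put $c_s=\max_j(b_j^r-b_j^s)$, and put $\bar c=\sum_{s>r}\lambda_sc_s$. Since $J_j-b^s_j=(J_j-b^r_j)+(b_j^r-b_j^s)$, we have pointwise
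\begin{equation}\label{eq:sandwich}
\min_j\,(J_j-b_j^r)\ \le\ \Psi_{b^s}-c_s\ \le\ \Psi_{b^r}.
\end{equation}
The right inequality gives $\tilde S-\bar c\le F_i^r$. Lemmas \ref{lem:contract} and \ref{lem:SF} then give
\begin{equation}\label{eq:up}
\min_XS_n-\bar c\le\epsilon_1 .
\end{equation}
On the other hand, let $x^*$ minimize $S_n$, and let $j$ minimize $J_j(x^*)-b_j^r$. The left inequality in \eqref{eq:sandwich}, Lemma~\ref{lem:contract} and \eqref{eq:nostop} give
\begin{align*}
S_n(x^*)-\bar c
&\ge H_r(x^*)+\lambda_r\Psi_{b^r}(x^*)+\mu_r\big(J_j(x^*)-b_j^r\big)\\
&=q_rF_j^r(x^*)+(1-q_r)S_r(x^*)\\
&>-q_r\epsilon_1+(1-q_r)(\epsilon/2-\epsilon_1)\\
&\ge(1-q)\epsilon/2-\epsilon_1=\epsilon_1 .
\end{align*}
This contradicts \eqref{eq:up}, so the algorithm stops.

There are at most $n+1$ levels, each with $O((1-q)^{-1}\log(1/\epsilon_1))$ updates. By Lemma~\ref{lem:cog}, each update and each step iii) takes $O(n\log(1/\epsilon_2))$ batches. The stated bound follows from $1-q\ge1-2\alpha$. For $\alpha=n/(2n+2)$ we have $1-2\alpha=1/(n+1)$ and $\alpha^n=2^{-n}(1+1/n)^{-n}\ge2^{-n}/e$.
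\end{proof}

The share in Theorem~\ref{thm:upper} is unaffected by small priorities, and the team size affects the number of rounds only through $D$. The team also need not abandon the averaged priorities. If the algorithm is run with $(w^i+\bar w)/2$ in place of $w^i$, then agent $i$ justifies the output by priorities $\frac12\bar w+\frac12\sum_ju_jw^j$ with $u_i\ge\alpha^n$.

\section{Limits of every algorithm}\label{sec:lower}

This section shows that the exponential dependence on $n$ is unavoidable. It also shows that, for teams that are not exponentially large, a fast algorithm cannot improve on $1/m$ at all.

The first lemma provides a smooth random rule that makes $d$ binary choices. A choice is left undecided where the corresponding coordinate lies strictly between $-1$ and $1$. Points where nearly all choices are undecided are hard to find. Call $\pi\in[-1,1]^d$ \emph{decisive} if at least $d/64$ of its coordinates equal $\pm1$.

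\begin{lemma}\label{lem:field}
There are absolute constants $\delta_0,C_0>0$ such that, for every integer $d\ge24$ and every $0<\delta\le\delta_0$, there is a random $C^\infty$ map $\Pi:\R^d\to[-1,1]^d$ with the following properties.
\begin{enumerate}
\item[(a)] For every realization, all partial derivatives of order at most two are bounded by $C_0\delta^{-6}$, and $y_a\Pi_a(y)\le1$ for all $y\in\R^d$ and $a\in[d]$.
\item[(b)] Suppose an algorithm adaptively chooses at most $\delta^{-d/40}$ points, and learns $\Pi$ and its derivatives at each. With probability at least $3/4$, $\Pi$ is decisive at all of these points.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

For $m\ge n$, define
\begin{equation}\label{eq:par}
\ell=\log_2(2m/n),\qquad k=\lceil2^{11}\ell\rceil,\qquad d=\lfloor n/(2k)\rfloor,\qquad K=\lfloor n/4\rfloor .
\end{equation}
The second lemma labels the agents so that any $k$ decisive vectors eliminate all but a few of them.

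\begin{lemma}\label{lem:labels}
Let $m\ge n$, and suppose that $d\ge1$ in \eqref{eq:par}.
\begin{enumerate}
\item[(a)] There are vectors $\sigma_l(i)\in\{\pm e_1,\dots,\pm e_d\}$, for $l\in[k]$ and $i\in[m]$, such that for all decisive $\pi_1,\dots,\pi_k$ the product $\prod_{l=1}^k(1+\sigma_l(i)^\top\pi_l)$ is nonzero for fewer than $K$ indices $i$.
\item[(b)] There are vectors $\xi_1,\dots,\xi_m\in\R^{2K}$ of norm at most one, each at distance at least $m^{-3}$ from the span of any $K-1$ of the others.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,C>0$ with the following property. Let $m\ge n$ and $\ell=\log_2(2m/n)$, and suppose that
\[
n\ge C\ell,\qquad 0<\eta\le1,\qquad 0<\epsilon\le(\eta/m)^{C\ell}.
\]
Let $X$ be the Euclidean unit ball, and let $w^i=\frac12(e_i+\one/m)$. For every randomized algorithm that makes at most $\epsilon^{-c_1n/\ell^2}$ queries, there are $C^\infty$ objectives that satisfy Assumption~\ref{as:f} and
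\[
0.7\,I\preceq\nabla^2f_i(x)\preceq1.3\,I\qquad(x\in\R^n,\ i\in[m]),
\]
on which the algorithm returns a $\big(\frac{1+\eta}{m},\epsilon\big)$-compromise with probability at most $1/4$.
\end{theorem}

\begin{proof}
The decision variable is divided into blocks of rapidly decreasing scale. At a minimizer of $J_u$, each block records linear measurements of $u$ that are selected by the earlier blocks. These measurements search for an agent whose weight is at most about $1/m$. If the search is decisive at every stage, the last block determines that agent's weight.

\medskip\noindent\emph{Step 1: the measurements.}
Use the parameters \eqref{eq:par}. Let $0<\delta\le\eta/m$, to be chosen in Step 5. If $C$ is large enough, then $d\ge80$, $n\ge60$ and $\delta\le\delta_0$. Take $\Pi$, $\sigma_l$ and $\xi_i$ from Lemmas \ref{lem:field} and \ref{lem:labels}, and put
\[
\zeta=\delta^5,\qquad \tau=(1+\eta/2)/m .
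\]
Let $z=(z_1,\dots,z_{k+1})$, with $z_l\in\R^d$ for $l\le k$ and $z_{k+1}\in\R^{2K}$. The total dimension is $kd+2K\le n$. Define the following functions of $z$, where $1\le l\le k$:
\begin{align*}
\pi_l&=\Pi(z_l/\zeta),\qquad g_0(i)=1,\qquad g_l(i)=g_{l-1}(i)\big(1+\sigma_l(i)^\top\pi_l\big),\\
\phi_{i,l}&=g_{l-1}(i)\sigma_l(i)-\tau\sum_{j=1}^mg_{l-1}(j)\sigma_l(j),\qquad
\phi_{i,k+1}=g_k(i)\,\xi_i .
\end{align*}
Each $\phi_{i,l}$ depends only on $z_1,\dots,z_{l-1}$. Each $g_l(i)$ is a product of at most $k$ factors in $[0,2]$ that depend on disjoint blocks. Moreover, $2^k\le\delta^{-2049}$ and $\tau m\le3/2$. By Lemma~\ref{lem:field}(a), there is an absolute constant $C_1\ge5$ such that the entries of all $\phi_{i,l}$, and their partial derivatives of order at most two, are bounded by
\[
P=\delta^{-C_1}.
\]
Note that $P\ge\max\{n,1/\zeta\}$. Write $\phi_{u,l}=\sum_iu_i\phi_{i,l}$.

\medskip\noindent\emph{Step 2: the objectives.}
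Fix a smooth $\chi_0:\R\to[-3,3]$ with $\chi_0(t)=t$ on $[-1,1]$ and $|\chi_0'|,|\chi_0''|\le1$. Let $\chi(t)=20P\chi_0(t/(20P))$, applied to vectors coordinatewise. Put $\omega=P^{-7}$. Split the first $kd+2K$ coordinates of $x\in\R^n$ into blocks $x_1,\dots,x_{k+1}$ of the sizes above, and set $z_l=\omega^{-l}x_l$. Define
\[
J_i(x)=\tfrac12\|x\|^2-\sum_{l=1}^{k+1}\omega^{2l}R_{i,l}(z),\qquad
R_{i,l}(z)=\phi_{i,l}(z)^\top\chi(z_l).
\]
Each $R_{i,l}$, and each of its partial derivatives in $z$ of order at most two, is bounded by $60nP^2\le P^4$.

Consider the Hessian of $\omega^{2l}R_{i,l}$ with respect to $x$. Its block $(a,a')$ vanishes unless $a,a'\le l$, and it carries the factor $\omega^{2l-a-a'}$. The block $(l,l)$ is diagonal, with entries at most $P/(20P)=1/20$ in absolute value. These diagonal blocks occupy disjoint coordinates for different $l$. All remaining blocks, summed over $l\le k+1\le n$, form a matrix of norm at most $n^2\omega P^4\le1/P\le1/20$. Hence
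\begin{equation}\label{eq:hess}
\|\nabla^2J_i-I\|\le1/10 .
\end{equation}
The same bounds give $|J_i(x)-\frac12\|x\|^2|\le1/P$ and $\|\nabla J_i(x)-x\|\le1/P$.

Let $f_i=2J_i-\frac1m\sum_jJ_j$. Then $\sum_jw_j^if_j=J_i$, so the $J_i$ are indeed the agents' costs. By \eqref{eq:hess}, $\|\nabla^2f_i-I\|\le3/10$. Also, $f_i$ varies by at most $1/2+6/P\le1$ on $X$. Every realization of $\Pi$ therefore gives admissible objectives.

\medskip\noindent\emph{Step 3: near-minimizers record the measurements.}
Assume that
\begin{equation}\label{eq:eps}
\epsilon\le\omega^{2k+2}\zeta^2/9 .
\end{equation}
We claim that for every $x\in X$ and $u\in U_\epsilon(x)$,
\begin{equation}\label{eq:record}
\|z_l-\phi_{u,l}(z)\|\le\zeta\qquad(l=1,\dots,k+1).
\end{equation}
Since $\|\nabla J_u(0)\|\le1/P$, the minimizer of $J_u$ on $\R^n$ lies in $X$. By \eqref{eq:hess}, $\|\nabla J_u(x)\|^2\le2.2\,\epsilon$, and so $\|\nabla J_u(x)\|\le\omega^{k+1}\zeta/2$. With $\circ$ denoting the entrywise product,
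\[
\nabla_{x_l}J_u(x)=\omega^l\big(z_l-\chi'(z_l)\circ\phi_{u,l}-p_l\big),\qquad
p_l=\sum_{j>l}\omega^{2(j-l)}\sum_iu_i\nabla_{z_l}R_{i,j}.
\]
Here $\|p_l\|\le n^2\omega^2P^4\le\zeta/2$. Thus $\|z_l-\chi'(z_l)\circ\phi_{u,l}\|\le\zeta$. In particular $\|z_l\|_\infty\le P+1\le20P$, so $\chi'(z_l)=\one$. This proves \eqref{eq:record}.

\medskip\noindent\emph{Step 4: a decisive search leaves some agent a small share.}
Let $x\in X$ be such that $\pi_1,\dots,\pi_k$ are all decisive. We show that $x$ is not a $(\frac{1+\eta}m,\epsilon)$-compromise. This is clear if $U_\epsilon(x)$ is empty, so fix $u\in U_\epsilon(x)$ and put
\[
E_l=\sum_{i=1}^m(u_i-\tau)g_l(i).
\]
Then $E_0=-\eta/2$. Lemma~\ref{lem:field}(a) gives $z_l^\top\pi_l\le d\zeta$. Together with \eqref{eq:record}, this yields
\[
E_l-E_{l-1}=\phi_{u,l}^\top\pi_l\le z_l^\top\pi_l+\zeta\sqrt d\le2d\zeta .
\]
Hence $E_k\le-\eta/2+n\zeta\le-\eta/4$, and some agent $i$ has $(u_i-\tau)g_k(i)\le-\eta/(4m)$. Since $g_k(i)\ge0$ and $u_i\ge0$, this agent satisfies
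\[
u_i<\tau,\qquad g_k(i)\ge\frac{\eta}{4m\tau}\ge\frac\eta6 .
\]
Now let $u'$ be any element of $U_\epsilon(x)$. Applying \eqref{eq:record} with $l=k+1$ to both $u$ and $u'$ gives
\[
\Big\|\sum_{j=1}^m(u'_j-u_j)\,g_k(j)\,\xi_j\Big\|\le2\zeta .
\]
By Lemma~\ref{lem:labels}(a), fewer than $K$ of the numbers $g_k(j)$ are nonzero. Lemma~\ref{lem:labels}(b) therefore implies $|u'_i-u_i|\,g_k(i)\,m^{-3}\le2\zeta$. Since $\zeta\le(\eta/m)^5$ and $m\ge24$,
\[
u_i'<\tau+\frac{12m^3\zeta}{\eta}\le\tau+\frac{\eta}{2m}=\frac{1+\eta}{m}.
\]
No element of $U_\epsilon(x)$ gives agent $i$ the required weight.

\medskip\noindent\emph{Step 5: counting queries.}
Since $k\le2^{12}\ell$, the right side of \eqref{eq:eps} is at least $\delta^{C_2\ell}$ for an absolute constant $C_2$. Take $C\ge C_2$ and $\delta=\epsilon^{1/(C_2\ell)}$. Then $\delta\le\eta/m$, and \eqref{eq:eps} holds.

A query at $x$ can be answered from $\Pi$ and its derivatives at the $k$ points $z_l/\zeta$. Consider an algorithm that makes $N\le\delta^{-d/80}$ queries, and count its output as one more query. Because $2k\le n\le1/\delta$ and $d\ge80$, it examines $\Pi$ at no more than $k(N+1)\le\delta^{-d/40}$ points. By Lemma~\ref{lem:field}(b) and Step 4, it succeeds with probability at most $1/4$ on the random objectives. The same bound then holds for at least one realization. Finally, $d\ge n/(2^{14}\ell)$, so $\delta^{-d/80}\ge\epsilon^{-c_1n/\ell^2}$ for an absolute constant $c_1>0$.
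\end{proof}

For $m>n+1$ and shares up to $1/(n+1)$, the difficulty in Theorem~\ref{thm:lower} lies in finding a solution, since one exists. The following auxiliary consequence of Brouwer's theorem is included only to make this point. No theorem of this paper depends on it.

\begin{lemma}\label{lem:exist}
Every instance in Theorem~\ref{thm:lower} has a $(\frac1{n+1},\epsilon)$-compromise.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

The two bounds can now be combined. Call a share $\theta$ \emph{tractable} for $(m,n)$ if some algorithm solves Problem~\ref{prob} with probability at least $1/2$, for all $\epsilon\in(0,1]$, all priorities, and all instances satisfying Assumptions \ref{as:X} and \ref{as:f}, with a number of queries bounded by a polynomial in $\log(1/\epsilon)$. The polynomial may depend arbitrarily on $m$, $n$ and $\theta$. Let $\theta^*(m,n)$ be the supremum of the tractable shares.

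\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $m,n\ge1$,
\[
\max\{1/m,\,2^{-n}\}\ \le\ \theta^*(m,n)\ \le\ \max\{1/m,\,2^{-cn}\}.
\]
In particular, $\theta^*(m,n)=1/m$ if $m\le2^{cn}$, and $\theta^*(m,n)>1/m$ if $m>2^n$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cog} applied to $J_{\one/m}$ shows that $1/m$ is tractable. Theorem~\ref{thm:upper} shows that every share below $2^{-n}$ is tractable.

For the upper bound, first let $m\le n+1$. Take the unit ball $X$, affinely independent points $a_1,\dots,a_m\in X$, priorities $w^i=e_i$, and objectives $f_i=\frac14\|x-a_i\|^2$. Then $u\in U_\epsilon(x)$ exactly when $\|x-\sum_iu_ia_i\|^2\le4\epsilon$. The diameter of $U_\epsilon(x)$ thus tends to zero with $\epsilon$, uniformly in $x$. Every $u\in\Delta_m$ has a coordinate at most $1/m$, so $\theta^*(m,n)\le1/m$.

Let $c=\min\{1/3,1/C\}$ and $m_0=\lceil2^{cn}\rceil$. If $n+1<m\le m_0$, then $n\ge4$, and so $\log_2(2m/n)\le cn\le n/C$. Theorem~\ref{thm:lower} applies for every $\eta\in(0,1]$, and letting $\epsilon\to0$ gives $\theta^*(m,n)\le1/m$. This bound therefore holds for all $m\le m_0$.

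It remains to show that $\theta^*(m,n)$ is nonincreasing in $m$. Given an instance, use its costs $J_i$ as objectives, add a copy of one of them, and give agent $i$ the priority vector $e_i$. Queries to the new instance can be answered from queries to the old one. A compromise for the new instance is a compromise for the old one, as is seen by merging the weights of the two copies. Hence $\theta^*(m,n)\le1/m_0\le2^{-cn}$ for $m\ge m_0$.
\end{proof}

\section{Analytical examples}\label{sec:examples}

Two examples compare the proposed algorithm with the standard rules. In both, $w^i=e_i$ and all minimizations are exact.

\subsection{First scenario}

Let $X=[0,1]$ and $m\ge2$. One agent has objective $(1-x)^2$, and the other $m-1$ have objective $x^2$. The minimizer of $J_u$ equals the weight of the first agent. Averaging gives $x=1/m$, so its share is exactly $1/m$.

At level $0$ of the proposed algorithm, the fixed point of \eqref{eq:update} is $b^0=\alpha(1-\alpha)\one$. Then $\min_XS_0=(1/2-\alpha)^2>0$, and the algorithm continues. At level $1$, every agent's problem is solved by $x=1/2$, because $\alpha<1-\alpha$. This point gives the share $1/2$ for every $m$.

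\subsection{Second scenario}

Let $X$ be the unit disc. Take three agents with $f_i=\frac14\|x-a_i\|^2$, where $a_1=(-1,0)$, $a_2=(1,0)$, $a_3=(0,t)$ and $0<t<1$. The Tchebycheff method with equal weights and the ideal reference point minimizes $\max_if_i$ and returns the origin. The only mixture that justifies the origin is $(1/2,1/2,0)$, so the third agent receives share zero. Theorem~\ref{thm:upper} gives any share below $1/4$, for every $t$ and for any number of copies of the three agents.

\section{Conclusions}\label{sec:concl}

Agents with convex objectives can agree on a decision without agreeing on priorities. By doing so, each can keep a share of its priorities that depends only on the number of decision variables, at a query cost polynomial in $m$, $n$ and $\log(1/\epsilon)$. This improves on averaging once the team is exponentially large in the dimension. For teams of at most $2^{cn}$ agents, no algorithm with polylogarithmic query complexity guarantees a larger share than averaging does. The exact exponential rate of $\lim_{m\to\infty}\theta^*(m,n)$ is not determined here. Other open questions concern messages of bounded size and agents that misreport their priorities.

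\appendix
\section*{Appendix}

\noindent\textit{Proof of Lemma \ref{lem:field}.}
Equip $\R^d$ with the metric
\[
\rho(x,y)=\frac1d\sum_{a=1}^d\min\{1,|x_a-y_a|/\delta\}\ \le\ \|x-y\|_\infty/\delta ,
\]
and extend it to sets by taking infima. Let $T=\lfloor\delta^{-d/20}\rfloor$, and let $v_0,\dots,v_T$ be independent and uniform in $[-1,1]^d$. For $r\in[T]$, let $I_r$ be the segment $[v_{r-1},v_r]$. Let $\gamma:\R\to[-1,1]^d$ be the piecewise linear path with $\gamma(r)=v_r$ that is constant on $(-\infty,0]$ and on $[T,\infty)$.

\emph{General position.} Let $Z$ be a fixed point of $\R^d$, or the convex hull of three fixed points of $[-1,1]^d$. We claim that
\begin{equation}\label{eq:anti}
\Pr\big(\rho(Z,I_r)\le1/2\big)\le\delta^{d/4}.
\end{equation}
On this event, some $z\in Z$ and $p\in I_r$ differ by less than $\delta$ in at least $d/2$ coordinates. The pair $(z,p)$ is described by at most three affine parameters in $[0,1]$. Round them down to multiples of $\delta/8$, which leaves at most $(9/\delta)^3$ possibilities. The rounded points differ by less than $2\delta$ in the same coordinates. For fixed $\beta\in[0,1]$, the coordinates of $(1-\beta)v_{r-1}+\beta v_r$ are independent and have density at most one. The probability is therefore at most $(9/\delta)^3\,2^d(4\delta)^{d/2}$. This is at most $\delta^{d/4}$ when $d\ge24$ and $\delta_0$ is small.

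By \eqref{eq:anti} and independence, with probability at least $1-T^2\delta^{d/4}$ we have
\begin{equation}\label{eq:gp}
\rho\big(I_r,\conv(\{v_0\}\cup I_s)\big)>1/2\qquad\text{for all } r,s\in[T] \text{ with } r\ge s+2 .
\end{equation}
If \eqref{eq:gp} fails, set $\Pi=0$, which satisfies (a). Otherwise construct $\Pi$ as follows.

\emph{A map that moves points along the path.} Let $h=1/16$, and put
\[
\varrho(x)=\min_r\rho(x,I_r),\qquad \psi_r(x)=\max\{0,\,4h-\rho(x,I_r)\}.
\]
By \eqref{eq:gp}, at most two of the numbers $\psi_r(x)$ are positive, and their indices are consecutive. Where $\varrho(x)<4h$, define $t(x)=\sum_rr\psi_r(x)/\sum_r\psi_r(x)$. If $I_r$ is a segment nearest to $x$, then $|t(x)-r|\le1$. Define $G:\R^d\to[-1,1]^d$ by
\[
G(x)=\begin{cases}
\gamma(t(x)+3),&\varrho(x)\le h,\\
\gamma(t(x)+9-6\varrho(x)/h),&h\le\varrho(x)\le2h,\\
(3-\varrho(x)/h)\,\gamma(t(x)-3)+(\varrho(x)/h-2)\,v_0,&2h\le\varrho(x)\le3h,\\
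v_0,&\varrho(x)\ge3h.
\end{cases}
\]
The formulas agree where the cases overlap. For $\|\cdot\|_\infty$, the functions $\varrho$ and $\psi_r$ are $(1/\delta)$-Lipschitz and $\gamma$ is $2$-Lipschitz. Near a point with $\varrho(x)\le3h$ and nearest segment $I_r$, we have
\[
t=r+\frac{\psi_{r+1}-\psi_{r-1}}{\psi_{r-1}+\psi_r+\psi_{r+1}},
\]
where $\psi_0=\psi_{T+1}=0$ and the denominator is at least $h/2$. Hence $G$ is locally, and so globally, $(L/\delta)$-Lipschitz for $\|\cdot\|_\infty$, with an absolute constant $L\ge1$.

We next show that
\begin{equation}\label{eq:disp}
\rho(G(x),x)\ge h\qquad\text{whenever}\quad\rho(x,I_{T-1}\cup I_T)>h .
\end{equation}
Let $I_r$ be a segment nearest to $x$. There are three cases.
\begin{itemize}
\item If $h\le\varrho(x)\le2h$ or $\varrho(x)\ge3h$, then $G(x)$ lies on the path, so $\rho(G(x),x)\ge\varrho(x)\ge h$.
\item If $\varrho(x)\le h$, then $r\le T-2$ and $G(x)\in I_s$ for some $s\ge r+2$. By \eqref{eq:gp}, $\rho(G(x),x)\ge1/2-h$.
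\item Let $2h\le\varrho(x)\le3h$. If $r\le2$, then $G(x)=v_0$ lies on the path, as in the first case. Otherwise $G(x)\in\conv(\{v_0\}\cup I_s)$ for some $s\le r-2$, and \eqref{eq:gp} gives $\rho(G(x),x)\ge1/2-3h$.
\end{itemize}

\emph{Smoothing.} Let $\nu=h\delta^2/(2L)$. Fix a smooth probability density supported in $[-1,1]$ and rescale it to $[-\nu,\nu]$. Let $\tilde G$ be the convolution of $G$ with the product of $d$ copies of this density. Then $\tilde G$ takes values in $[-1,1]^d$, and $\|\tilde G(y)-G(y)\|_\infty\le h\delta/2$ for all $y$. Its partial derivatives of order $j\le2$ are $O(\nu^{-j})$, uniformly in $d$. Fix a smooth, odd, nondecreasing function $\vartheta$ that equals $1$ on $[1,\infty)$, and set
\[
\Pi_a(y)=\vartheta\Big(\frac{4(\tilde G_a(y)-y_a)}{h\delta}\Big).
\]
The derivative bound in (a) follows from the chain rule. If $|y_a|\ge1$ then $y_a\Pi_a(y)\le0$, and otherwise $y_a\Pi_a(y)\le1$. This proves (a).

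If $\rho(y,I_{T-1}\cup I_T)>h$, then \eqref{eq:disp} gives $\rho(\tilde G(y),y)\ge h/2$. At least a fraction $h/4=1/64$ of the coordinates then satisfy $|\tilde G_a(y)-y_a|\ge h\delta/4$, so $\Pi(y)$ is decisive.

\emph{The path can only be followed step by step.} Let $\Pi^{(s)}$ be the map built in the same way from $v_0,\dots,v_s$ alone. Suppose that \eqref{eq:gp} holds, that $s+3\le T$, and that $\rho(y,I_r)>1/2$ for all $r>s$. If $\|x-y\|_\infty\le2\nu$, then $\rho(x,y)\le1/4$, so $\psi_r(x)=0$ for all $r>s$. Thus $G(x)$ uses only $I_1,\dots,I_s$ and the values of $\gamma$ on $(-\infty,s+3]$. Consequently,
\begin{equation}\label{eq:local}
\Pi=\Pi^{(s+3)}\quad\text{in a neighborhood of }y .
\end{equation}

Fix the internal randomness of an algorithm that chooses $N\le\delta^{-d/40}$ points. For small $\delta_0$ we have $4N\le T$. Consider a simulated run in which the $j$th point $y^j$ is answered using $\Pi^{(4j)}$. Then $y^j$ depends only on $v_0,\dots,v_{4j-4}$, so it is independent of $I_r$ for every $r>4j-3$. By \eqref{eq:anti}, with probability at least
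\[
1-(T^2+NT)\delta^{d/4}\ge1-2\delta^{3d/20}\ge3/4 ,
\]
condition \eqref{eq:gp} holds and $\rho(y^j,I_r)>1/2$ for all $j\le N$ and $r>4j-3$. On this event, \eqref{eq:local} and induction on $j$ show that the simulated run is the true run. Moreover, every $y^j$ is at distance more than $1/2$ from $I_{T-1}\cup I_T$, so $\Pi(y^j)$ is decisive. This proves (b). \hfill$\square$

\bigskip
\noindent\textit{Proof of Lemma \ref{lem:labels}.}
Since $d\ge1$, we have $n\ge2k\ge2^{12}$, and so $K\ge n/8$.

(a) Choose all $\sigma_l(i)$ independently and uniformly from the $2d$ signed basis vectors. Fix sets $B_1,\dots,B_k$ of signed basis vectors, each of size at least $d/64$. Say that $i$ survives if $\sigma_l(i)\notin B_l$ for all $l$. The indices survive independently, each with probability at most $e^{-k/128}$. Moreover, $em/K\le4e\,2^\ell\le e^{k/256}$. The probability that at least $K$ indices survive is therefore at most
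\[
\binom mKe^{-kK/128}\le\Big(\frac{em}{K}\,e^{-k/128}\Big)^K\le e^{-kK/256}\le e^{-n}.
\]
There are at most $4^{dk}\le2^n$ choices of $B_1,\dots,B_k$. Hence some labeling leaves fewer than $K$ survivors for all choices at once. Given decisive $\pi_1,\dots,\pi_k$, take $B_l=\{\sigma:\sigma^\top\pi_l=-1\}$. The survivors are exactly the indices with a nonzero product.

(b) Take $m$ independent standard Gaussian vectors in $\R^{2K}$. The distance from one of them to the span of $K-1$ others is distributed as the norm of a standard Gaussian vector in $\R^{K+1}$. It is less than $1/m$ with probability at most $m^{-K-1}$. There are at most $m^K$ such selections, so the total probability is at most $1/m$. By Markov's inequality, some vector has norm above $m^2$ with probability at most $2Km^{-3}\le m^{-2}$. Choose an outcome that avoids both events, and divide all vectors by $m^2$. \hfill$\square$

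\bigskip
\noindent\textit{Proof of Lemma \ref{lem:exist}.}
For $x\in X$, the set $B(x)=\{y\in X:\Lambda(x,y)\le\epsilon/n\}$ is a convex body. The function $\Lambda(x,\cdot)$ is convex and vanishes at $x$, so the set where it equals $\epsilon/n$ has measure zero. By dominated convergence, the centroid of $B(x)$ is continuous in $x$. Brouwer's theorem gives a point $x$ that is the centroid of $B(x)$.

By the Minkowski--Radon inequality \cite{Gru}, a convex body in $\R^n$ with centroid $x$ contains $x-(y-x)/n$ whenever it contains $y$. Convexity of $J_i$ then gives $J_i(x)-J_i(y)\le\epsilon$ for all $y\in B(x)$. This implies \eqref{eq:trade} for such $y$, because $\Lambda(x,y)\ge J_i(y)-J_i(x)$. For $y\in X\setminus B(x)$, apply the same bound to $x+\beta(y-x)\in B(x)$, where $\beta=\epsilon/(n\Lambda(x,y))$. Convexity gives $J_i(x)-J_i(y)\le\epsilon/\beta=n\Lambda(x,y)$. This again implies \eqref{eq:trade} with $\theta=1/(n+1)$. \hfill$\square$

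\end{document}
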